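\documentclass[amsmath,amsfonts,aps,onecolumn,twoside]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newcommand*{\cL}{\mathcal{L}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\Ccoh}{C_{\rm coh}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Limits on the advantage of quantum light over laser light\\
in lossy channels with arbitrary additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Optical links carry their data on laser light, and one would like to know how much could be gained by sending
something more exotic. The answer is known for Gaussian noise. For other noise, the available bounds depend on the
noise state. We give bounds that depend only on the loss. Consider pure loss of transmissivity $\eta<1$ followed by any
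additive noise of finite energy, which may be non-Gaussian, nonclassical and correlated across modes. At every signal
power, nonclassical or entangled codewords gain at most $\max\{\ln(1+\eta),\ln\frac{\eta}{1-\eta}\}$ nats per mode
over coherent states that are allowed one more photon per mode. With unlimited shared entanglement the gain is at most
$\ln\frac{1}{1-\eta}$. White Gaussian modulation, with no extra photon, loses at most one further bit. In the limit of
high power the second bound is optimal for every $\eta$. The first is optimal for $\eta\geq(\sqrt5-1)/2$, where it is
approached by grid states in lattice noise on many modes. For smaller $\eta$ we determine the largest unassisted gain
only to within $0.13$ bits. The main tool is a pair of entropy inequalities obtained by preparing one separable state
in two different ways.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

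Shannon's formula gives the capacity of a channel with additive Gaussian noise \cite{Shannon48}. No such formula
exists for general noise, but a designer can do without one: whatever the noise, a white Gaussian signal comes within
half a bit per real dimension of capacity \cite{ZamirErez04}.

An optical transmitter has further choices. In place of the coherent states produced by a laser, it can send squeezed
states, grid states, or codewords entangled across many modes. K\"onig and Smith asked how much these choices are worth
on additive noise channels, and used a quantum entropy power inequality to show that the gain is small for thermal
noise \cite{KS13}. That gain was later proved to be zero \cite{GGCH14}, and the capacities of general Gaussian channels
have recently been determined \cite{ALG26,GaoAdesso26}. Much less is known about non-Gaussian noise. Huber and K\"onig
bounded the gain by a quantity that does not grow with the signal power, but that depends on the energy and entropy of
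the noise \cite{HK18}. There are reasons to doubt that a bound could hold for all noise at once. Non-Gaussian
environments can change the behaviour of a beam splitter drastically \cite{LPGH20,WangJiang24}, and on general quantum
channels entangled codewords can give an unbounded advantage \cite{Hastings09,Wang26}. We show that any fixed amount of
loss is enough for such a bound, and in most regimes we find the best one.

Let $D_\alpha$, $\alpha\in\mathbb{C}^n$, be the displacement operators on $n$ modes. By energy we mean mean photon
number. We call a channel $\Lambda$ from $n$ modes to finitely many modes an \emph{additive noise channel} if it sends
states of finite energy to states of finite energy, and if there are unitaries $U_\alpha$ with
\begin{align}\label{Eq:Cov}
\Lambda(D_\alpha\rho D_\alpha^\dagger)=U_\alpha\Lambda(\rho)U_\alpha^\dagger\qquad\text{for all }\alpha,\rho .
\end{align}
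One example is a random displacement of finite variance. Another is any network of beam splitters, squeezers and
amplifiers that couples the signal to finitely many environment modes in an arbitrary state of finite energy. The class
is closed under tensor products. We study the link
\begin{align}
\Phi=\Lambda\circ\cL_\eta,\qquad 0<\eta<1,
\end{align}
where $\cL_\eta$ mixes each mode with vacuum at a beam splitter of transmissivity $\eta$. Loss at the receiver can also
be brought to this form (Section~\ref{Sec:Apps}).

All rates are in nats per mode, for independent uses of the $n$-mode link with at most $N$ signal photons per mode on
average. The receiver's measurement is unrestricted. We write $C(N)$ for the classical capacity of $\Phi$, and $C_E(N)$
for its capacity with unlimited shared entanglement. Let $\theta_M$ be the thermal state with $M$ photons per mode, so
that $\theta_0$ is the vacuum, and let $S$ be the von Neumann entropy. By Eq.~(\ref{Eq:Cov}), every coherent state has
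the same output entropy $S_0=S(\Lambda(\theta_0))$. The best rate of coherent states, and the rate of their white
Gaussian modulation, are therefore
\begin{align}
\Ccoh(N)=\frac1n\sup_P\Big[S\Big(\Phi\Big(\int P(d\alpha)\proj{\alpha}\Big)\Big)-S_0\Big],
\qquad
R_G(N)=\frac1n\big[S(\Phi(\theta_N))-S_0\big].
\end{align}
The supremum runs over probability measures with $\int|\alpha|^2P(d\alpha)\leq nN$. Put
\begin{align}
\Delta(\eta)=\max\Big\{\ln(1+\eta),\ \ln\frac{\eta}{1-\eta}\Big\},\qquad \Delta_E(\eta)=\ln\frac{1}{1-\eta}.
\end{align}
The two expressions in $\Delta$ cross at $\eta_*=(\sqrt5-1)/2\approx0.618$.

\begin{theorem}\label{Thm:Upper}
For every $n$, every additive noise channel $\Lambda$ on $n$ modes, every $0<\eta<1$ and every $N\geq0$,
\begin{align}\label{Eq:Main}
C(N)\leq\Ccoh(N+1)+\Delta(\eta),\qquad C_E(N)\leq\Ccoh(N+1)+\Delta_E(\eta).
\end{align}
Both inequalities remain true with $\Ccoh(N+1)$ replaced by $R_G(N)+\ln2$.
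\end{theorem}

The extra photon in Eq.~(\ref{Eq:Main}) is immaterial at high power. Define the largest high-power gain by
\begin{align}
G(\eta)=\sup_{n,\Lambda}\ \limsup_{N\to\infty}\big[C(N)-\Ccoh(N)\big],
\end{align}
and define $G_E(\eta)$ in the same way with $C_E$ in place of $C$.

\begin{theorem}\label{Thm:Sharp}
For all $0<\eta<1$ we have $G_E(\eta)=\ln\frac{1}{1-\eta}$. Without shared entanglement,
\begin{align}
G(\eta)&=\ln\frac{\eta}{1-\eta}&&\text{for }\eta_*\leq\eta<1,\label{Eq:Exact}\\
\frac12\ln\frac{1}{1-\eta}\ \leq\ G(\eta)&\leq\ln(1+\eta)&&\text{for }0<\eta<\eta_*.\label{Eq:Window}
\end{align}
All lower bounds are obtained with $\Lambda$ a random displacement. The one in Eq.~(\ref{Eq:Exact}) uses noise that is
correlated across $n\to\infty$ modes. Single-mode noise comes within one bit of it.
\end{theorem}

The exact values are familiar from a different task. For the pure loss channel without an energy constraint,
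$\ln\frac{\eta}{1-\eta}$ is the quantum capacity when $\eta\geq\frac12$ \cite{WPG07}, and $\ln\frac1{1-\eta}$ is the
two-way assisted quantum capacity \cite{PLOB17}. Both diverge as $\eta\to1$, so the loss in Theorem~\ref{Thm:Upper}
cannot be dispensed with.

\section{Entropy inequalities for arbitrary noise}

An entropy power inequality \cite{KS13,DMG14} bounds the output entropy from below by a function of the entropies of
signal and noise. Such a bound cannot see the shape of the noise, and far from the Gaussian case it can be very loose.
We compare the output entropy with $S_0$ instead. We never have to evaluate $S_0$, because the same number appears in
the rate of coherent states.

\begin{theorem}\label{Thm:Entropy}
Let $\Lambda$ be an additive noise channel on $n$ modes, let $0<\eta<1$, and let $\rho$ be any $n$-mode state of finite
energy. Let $B$ be the output of $\Phi$, and let $R$ purify its input $\rho$. Then
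\begin{align}
S(\Phi(\rho))&\geq S_0-n\Delta(\eta),\label{Eq:Min}\\
S(B|R)&\geq S_0-n\Delta_E(\eta).\label{Eq:Cond}
\end{align}
If $\rho$ has at most $M$ photons per mode on average, then also
\begin{align}\label{Eq:Max}
S(\Lambda(\rho))\leq S(\Lambda(\theta_M))+n\ln2 .
\end{align}
\end{theorem}

Thus the vacuum nearly minimizes the output entropy of a lossy link, and the thermal state nearly maximizes it,
whatever the noise.

Eq.~(\ref{Eq:Max}) is a quantum counterpart of the bound of Zamir and Erez \cite{ZamirErez04}. Our proofs of
Eqs.~(\ref{Eq:Min}) and (\ref{Eq:Max}) are modelled on the entropic Ruzsa triangle inequality,
$h(X-Z)+h(Y)\leq h(X-Y)+h(Y-Z)$ for independent random variables \cite{Tao10,KM14}. For qudits, quantum versions of it
were proposed in \cite{BGJ24} and proved in \cite{Goodarzi26}. We do not use those results. The bosonic inequality that
we need is Lemma~\ref{Lem:Exchange}.

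\section{Applications to classical capacity}\label{Sec:Apps}

The capacity is at most the largest output entropy minus the regularized smallest one. Since Eq.~(\ref{Eq:Min}) holds
for any number of modes and $S_0$ is additive, the regularization causes no difficulty. The largest output entropy is
controlled either by Eq.~(\ref{Eq:Max}), or by the observation that one photon of Gaussian noise turns any state into a
mixture of coherent states. This gives Theorem~\ref{Thm:Upper}, as the Appendix shows in detail. Coherent states are
product states, so the theorem also limits the superadditivity of the Holevo information for these links.

The following three models have the required form.

\emph{Classical environment.} A beam splitter of transmissivity $\lambda$ whose environment is a mixture of coherent
states is $\cL_\lambda$ followed by a random displacement. Here $\eta=\lambda$. The links that prove the lower bounds in
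Theorem~\ref{Thm:Sharp} are of this type.

\emph{Arbitrary environment and an imperfect receiver.} Mix the signal $a$ with an arbitrary environment $e$ at
transmissivity $\lambda$, and collect the result with efficiency $\kappa<1$. With $v$ a vacuum mode, the output is
\begin{align}
\sqrt{\kappa\lambda}\,a+\sqrt{1-\kappa}\,v+\sqrt{\kappa(1-\lambda)}\,e .
\end{align}
The first two terms are a multiple of the output of $\cL_\eta$, with $\eta=\kappa\lambda/(1-\kappa+\kappa\lambda)$. For
$\lambda=0.01$ and $\kappa=0.9$, both constants in Eq.~(\ref{Eq:Main}) are below $0.13$ bits, for every environment
state of finite energy.

\emph{A Gaussian noise floor.} Let $\cN_\nu$ displace each mode by an independent circular Gaussian of variance $\nu$.
This channel is pure loss with $\eta=1/(1+\nu)$ followed by an amplifier. The theorem therefore covers any random
displacement of finite variance that has an independent white Gaussian component.

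Table~\ref{Tab} lists some values. Two kinds of example give the unassisted lower bounds. If the noise scrambles one
quadrature, squeezing the other gains $\frac12\ln\frac1{1-\eta}$. If the noise is a random shift by a lattice vector, a
Gottesman--Kitaev--Preskill (GKP) grid state \cite{GKP01} can absorb the shift, and this gains
$\ln\frac{\eta}{1-\eta}$. The two gains are equal at $\eta_*$, the same point at which the upper bound changes form.

\begin{table}[htbp]
\begin{tabular}{c|cccc}
$\eta$ & $0.1$ & $0.5$ & $\eta_*$ & $0.9$\\
\hline
$G(\eta)$ & \ $0.076$ to $0.138$\ & \ $0.500$ to $0.585$\ & \ $0.694$\ & \ $3.170$\ \\
$G_E(\eta)$ & $0.152$ & $1.000$ & $1.388$ & $3.322$
\end{tabular}
\caption{The largest high-power gain over coherent states, in bits per mode. The two sides of Eq.~(\ref{Eq:Window}) are
farthest apart at $\eta=1/3$, where they differ by less than $0.13$ bits.}
\label{Tab}
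\end{table}

\section{Displacement ensembles}

We use the following standard facts \cite{HolevoBook}, with $g(x)=(x+1)\ln(x+1)-x\ln x$.
\begin{enumerate}
\item[(F1)] The Holevo quantity $S(\int\rho_\zeta\,d\mu)-\int S(\rho_\zeta)\,d\mu$ of an ensemble does not increase
under a channel. We apply this only when the average states have finite entropy.
\item[(F2)] An $n$-mode state with at most $M$ photons per mode on average has entropy at most $ng(M)=S(\theta_M)$.
Also, $g(M)=\ln(eM)+o(1)$ as $M\to\infty$.
\item[(F3)] For an $n$-mode state $\sigma$ of finite energy and $0<t\leq1$, we have
$S(\cL_t(\sigma))\geq S(\sigma)+n\ln t$ \cite{Holevo10}.
\item[(F4)] Suppose two $n$-mode states have at most $M$ photons per mode on average, and trace distance at most
$\delta\leq\frac12$. Then their entropies differ by at most $2\delta n\,g(M/\delta)+h(\delta)$, where $h$ is the binary
entropy \cite{Winter16}.
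\item[(F5)] Two channels that agree on all coherent states are equal.
\end{enumerate}

In the proofs of Eqs.~(\ref{Eq:Min}) and (\ref{Eq:Max}), the noise enters only through the next lemma.

\begin{lemma}\label{Lem:Ensemble}
Let $A$ and $W$ each consist of $n$ modes, in a state of finite energy of the form
\begin{align}
\omega_{AW}=\int\mu(d\zeta)\ D_{\alpha(\zeta)}\sigma D_{\alpha(\zeta)}^\dagger\otimes w_\zeta ,
\end{align}
where $\mu$ is a probability measure and $\sigma$, $w_\zeta$ are states. Let $B$ be the result of sending $A$ through an
additive noise channel $\Lambda$. Then
\begin{align}
0\ \leq\ S(B|W)-S(\Lambda(\sigma))\ \leq\ S(A|W)-S(\sigma).
\end{align}
\end{lemma}

\begin{proof}
Put $\bar s=\int S(w_\zeta)\,\mu(d\zeta)\leq S(W)<\infty$. By Eq.~(\ref{Eq:Cov}), the Holevo quantities of the ensemble
on $W$, on $BW$ and on $AW$ are
\begin{align*}
S(W)-\bar s,\qquad S(BW)-S(\Lambda(\sigma))-\bar s,\qquad S(AW)-S(\sigma)-\bar s .
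\end{align*}
By (F1) these are in nondecreasing order. Subtract the first from all three.
\end{proof}

\section{One state, two preparations}

Lemma~\ref{Lem:Ensemble} places $S(B|W)$ close to $S(\Lambda(\sigma))$, with an error that does not involve $\Lambda$.
If a single state $\omega_{AW}$ has two such decompositions, with different states $\sigma$, the two output entropies
must be close to each other. We construct a state in which one $\sigma$ is the attenuated signal and the other is
thermal.

\begin{lemma}\label{Lem:Exchange}
Let $\rho$ be an $n$-mode state of finite energy, $0<\eta\leq1$ and $M\geq0$. Put $x=\cL_\eta(\rho)$ and
\begin{align}
\Gamma=S\big(\cL_{1/(1+\eta)}(\cN_M(x))\big)+n\ln(1+\eta).
\end{align}
For every additive noise channel $\Lambda$,
\begin{align}
S(\Lambda(\theta_M))-S(\Lambda(x))&\leq\Gamma-S(x),\label{Eq:Ex1}\\
S(\Lambda(x))-S(\Lambda(\theta_M))&\leq\Gamma-S(\theta_M).\label{Eq:Ex2}
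\end{align}
\end{lemma}

\begin{proof}
Fix $0<\epsilon<1$, and let $\xi\in\mathbb{C}^n$ have density $\pi^{-n}e^{-|\xi|^2}$. Consider two ways of turning
$\rho$ into a state of $AW$.

\emph{First preparation.} Draw $\xi$. Let $A$ be $\cL_\eta(\rho)$ displaced by $\sqrt{\eta/\epsilon}\,\xi$. Let $W$ be
the coherent state of amplitude $\sqrt{(1-\epsilon)/\epsilon}\,\xi$.

\emph{Second preparation.} Tap off a fraction $\epsilon$ of $\rho$ with a beam splitter and heterodyne it, obtaining
$\zeta$. Let $A$ be the coherent state of amplitude $\sqrt{\eta/\epsilon}\,\zeta$. Let $W$ be the untapped light,
shifted in phase by $\pi$ and then displaced by $\sqrt{(1-\epsilon)/\epsilon}\,\zeta$.

On a coherent input $\ket{\alpha}$, the heterodyne outcome is distributed as $\zeta=\sqrt\epsilon\,\alpha+\xi$, and the
untapped light is $\ket{\sqrt{1-\epsilon}\,\alpha}$. Both preparations then give the mixture over $\xi$ of
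\begin{align}
\Big|\sqrt\eta\,\alpha+\sqrt{\eta/\epsilon}\,\xi\Big\rangle_A\otimes\Big|\sqrt{(1-\epsilon)/\epsilon}\,\xi\Big\rangle_W .
\end{align}
By (F5) they agree on every input.

Now apply $\cN_M$ to $A$, and call the resulting state $\omega_{AW}$. It has finite energy. By the first preparation it
has the form required in Lemma~\ref{Lem:Ensemble} with $\sigma=x$. By the second it has that form with
$\sigma=\theta_M$. Using the left inequality of that lemma for one decomposition and the right inequality for the other
gives Eqs.~(\ref{Eq:Ex1}) and (\ref{Eq:Ex2}) with $S(A|W)$ in place of $\Gamma$.

It remains to bound $S(A|W)$, for which we use the first preparation. Combine $A$ and $W$ at a beam splitter with
$r=(1-\epsilon)/(1-\epsilon+\eta)$. In the port $\sqrt r\,a_A-\sqrt{1-r}\,a_W$ the displacements proportional to $\xi$
cancel, because $r\eta=(1-r)(1-\epsilon)$. That port is therefore in the state $\cL_r(\cN_M(x))$. The other port has at
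most the total energy of $A$ and $W$, which is $(1+\eta)/\epsilon+O(1)$ per mode. The state of $W$ is
$\theta_{(1-\epsilon)/\epsilon}$. Subadditivity and (F2) give
\begin{align}
S(A|W)\leq S\big(\cL_r(\cN_M(x))\big)+n\,g\Big(\frac{1+\eta}{\epsilon}+O(1)\Big)-n\,g\Big(\frac{1-\epsilon}{\epsilon}\Big).
\end{align}
Let $\epsilon\to0$. Then $r\to1/(1+\eta)$, and the state in the first term converges in trace norm with bounded energy.
By (F4) and (F2), the right side tends to $\Gamma$.
\end{proof}

\section{Proof of the entropy inequalities}

{\bf Proof of Eq.~(\ref{Eq:Min}).}
Write $f(t)=S(\cL_t(\rho))$ and $t_0=\eta/(1+\eta)$. With $M=0$, Eq.~(\ref{Eq:Ex1}) reads
\begin{align}\label{Eq:Reduced}
S_0-S(\Phi(\rho))\leq n\ln(1+\eta)+f(t_0)-f(\eta).
\end{align}
The noise has disappeared from the right side. To bound what is left we use
\begin{align}\label{Eq:Mono}
f(s)\leq f(t)\qquad\text{whenever } s\leq t\text{ and }s+t\leq1 .
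\end{align}
Monotonicity properties of this kind are studied in \cite{LHHG24}. To prove Eq.~(\ref{Eq:Mono}), split off from $\rho$
three beams $X,Y,Z$ that carry fractions $s$, $t-s$ and $s$ of its power. This is possible because $s+t\leq1$. A group
of beams with total fraction $u$ can be recombined unitarily into $\cL_u(\rho)$ and vacuum, so it has entropy $f(u)$.
Weak monotonicity, $S(XY)+S(YZ)\geq S(X)+S(Z)$, then gives $2f(t)\geq2f(s)$.

The condition $t_0+\eta\leq1$ is equivalent to $\eta\leq\eta_*$. In that case $f(t_0)\leq f(\eta)$, and the right side
of Eq.~(\ref{Eq:Reduced}) is at most $n\ln(1+\eta)$.

If $\eta>\eta_*$, then $1-\eta<t_0<\eta$. Eq.~(\ref{Eq:Mono}) and then (F3) give
\begin{align}
f(\eta)\geq f(1-\eta)\geq f(t_0)+n\ln\frac{1-\eta}{t_0}.
\end{align}
Since $(1+\eta)t_0=\eta$, the right side of Eq.~(\ref{Eq:Reduced}) is at most $n\ln\frac{\eta}{1-\eta}$. \qed

\medskip
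{\bf Proof of Eq.~(\ref{Eq:Cond}).}
Let $K$ be the light lost in $\cL_\eta$, and let $F$ be the environment in an isometric dilation of $\Lambda$. The state
of $RBKF$ is pure, so $S(KF)=S(BR)<\infty$ and $S(B|R)=S(KF)_\rho-S(\rho)$. Here the subscript names the input. By
Eq.~(\ref{Eq:Cov}), displacing the input changes neither $S(BR)$ nor $S(\rho)$.

The state
\begin{align}\label{Eq:Husimi}
\tilde\rho=\cN_1(\rho)=\int\frac{d^{2n}\alpha}{\pi^n}\,\bra{\alpha}\rho\ket{\alpha}\,\proj{\alpha}
\end{align}
is both a mixture of displaced copies of $\rho$ and a mixture of coherent states. The second equality follows from (F5).
Apply (F1) to the first mixture and the channel to $KF$. This gives
$S(KF)_{\tilde\rho}-S(KF)_\rho\leq S(\tilde\rho)-S(\rho)$, that is,
\begin{align}\label{Eq:Step}
S(B|R)_\rho\geq S(KF)_{\tilde\rho}-S(\tilde\rho).
\end{align}

Now use the second mixture. For a coherent input, $K$ is pure and in a product state with $F$, and $F$ has entropy $S_0$.
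Applying (F1) to the partial trace over $F$, and then (F3), we get
\begin{align}
S(KF)_{\tilde\rho}-S_0\geq S(K)_{\tilde\rho}=S(\cL_{1-\eta}(\tilde\rho))\geq S(\tilde\rho)+n\ln(1-\eta).
\end{align}
Together with Eq.~(\ref{Eq:Step}), this is Eq.~(\ref{Eq:Cond}). \qed

\medskip
{\bf Proof of Eq.~(\ref{Eq:Max}).}
Use Eq.~(\ref{Eq:Ex2}) with $\eta=1$. The state $\cL_{1/2}(\cN_M(\rho))$ has at most $M$ photons per mode on average, so
$\Gamma\leq S(\theta_M)+n\ln2$ by (F2). \qed

\section{Discussion/outlook}

We have not determined $G(\eta)$ below $\eta_*$, and the upper bound in Eq.~(\ref{Eq:Window}) is not tight for small
$\eta$. To see this, take an integer $k$ with $k\eta<1$, and let $\Lambda'$ split its input into $k$ equal beams and send
each through $\Lambda$. Apply Eq.~(\ref{Eq:Min}) to $\Lambda'\circ\cL_{k\eta}$ and use subadditivity. This shows that
$\Delta(\eta)$ may be replaced by $\Delta(k\eta)/k$. For $k\eta$ near $\eta_*$ the result is about $0.78\eta$, against a
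lower bound of about $0.5\eta$. We conjecture that squeezing is the best strategy throughout this range, so that
$G(\eta)=\frac12\ln\frac1{1-\eta}$ for $\eta\leq\eta_*$. Theorem~\ref{Thm:Sharp} confirms this at the endpoint.

We also do not know whether the extra photon in Eq.~(\ref{Eq:Main}) is needed, and we do not claim that the one-bit cost
of white Gaussian modulation is optimal. The exact worst case for noise that is independent from mode to mode is open as
well.

Some hypothesis like Eq.~(\ref{Eq:Cov}) is necessary. After the loss, let a device measure the quadrature $Q$ of one
mode, pass a second mode if $|Q|\leq1$, and emit vacuum otherwise. Coherent states pass with probability at most $p_0$,
the value for vacuum, while a squeezed state passes with probability $p_1>p_0$. For coherent states the output entropy
is at most $\ln2+p_0\,g(2\eta N/p_0)$. Squeezing the first mode and modulating the second gives a Holevo quantity of at
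least $p_1g(\eta N)-\ln2$ for large $N$. The gain grows like $\ln N$. It would be interesting to know on which side of
this divide phase noise and the Kerr nonlinearity of optical fibre lie.

\section{Methods}

{\bf Squeezed states in one-quadrature noise}

Take $n=1$, with vacuum quadrature variance $\frac12$. Let $\Lambda$ add a centred Gaussian displacement of variance $V$
to $P$, and let $\psi$ be the squeezed vacuum whose $Q$ variance is $e^{-2r}/2$. A one-mode Gaussian state with
covariance matrix $\gamma$ has entropy $g(\sqrt{\det\gamma}-\frac12)$. For vacuum input,
$\det\gamma=\frac12(V+\frac12)$. For input $\psi$, $\det\gamma=\frac12(1-\eta+\eta e^{-2r})(V+O(1))$. Hence
\begin{align}\label{Eq:Squeezed}
\lim_{r\to\infty}\lim_{V\to\infty}\big[S_0-S(\Phi(\psi))\big]=\frac12\ln\frac1{1-\eta}.
\end{align}

\medskip
{\bf Grid states in lattice noise}

\begin{lemma}\label{Lem:Lattice}
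For all $n\geq1$, $0<\eta<1$ and $\delta>0$, there are a centred random displacement $\Lambda$ of finite variance on $n$
modes and a pure state $\psi$ of finite energy such that
\begin{align}
S_0-S(\Phi(\psi))\geq n\ln\frac{\eta}{1-\eta}-\ln(1+\eta^n)-\delta .
\end{align}
\end{lemma}

The noise will spread the vacuum almost uniformly over a large region of phase space. Acting on an attenuated grid
state, it will produce almost the same output as the loss alone would produce from a larger pure grid state. That output
has the entropy of the lost light, which fills a smaller region. Good symplectic lattices were introduced to GKP coding
by Harrington and Preskill \cite{HP01}, and GKP codes for pure loss are analysed in \cite{Zheng24}.

\begin{proof}
\emph{Step 1: the lattice.} We use the averaging argument of Buser and Sarnak \cite{BS94}. For $y>0$ and a real
symmetric $n\times n$ matrix $X$, let
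\begin{align}
L=\big\{\sqrt\pi\,\big(yu+i(Xu+w)/y\big):\ u,w\in\mathbb{Z}^n\big\},\qquad \vartheta=\sum_{d\in L}e^{-\eta|d|^2}.
\end{align}
The lattice has covolume $\pi^n$. For $\ell,\ell'\in L$ we have ${\rm Im}(\bar\ell\cdot\ell')\in\pi\mathbb{Z}$, so the
operators $D_\ell$ commute.

Draw the entries $X_{ij}$, $i\leq j$, independently and uniformly from $[0,1)$. For $u\neq0$ the vector $Xu$ is uniform
modulo $\mathbb{Z}^n$. Indeed, for each nonzero $k\in\mathbb{Z}^n$, the number $k\cdot Xu$ is a nonzero integer
combination of those entries, so $e^{2\pi ik\cdot Xu}$ has mean zero. Treating $u=0$ and $u\neq0$ separately gives
\begin{align}
\mathbb{E}\,\vartheta\leq\Big(\sum_{k\in\mathbb{Z}}e^{-\pi\eta k^2/y^2}\Big)^n
+\Big(\frac{y}{\sqrt\eta}\sum_{k\in\mathbb{Z}}e^{-\pi\eta y^2k^2}\Big)^n .
\end{align}
The right side tends to $1+\eta^{-n}$ as $y\to0$. We may therefore fix $L$ with
$\ln\vartheta\leq\ln(1+\eta^{-n})+\delta/2$. From now on, constants may depend on $L$, $n$ and $\eta$.

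\emph{Step 2: the noise.} Let $p_V(\ell)\propto e^{-|\ell|^2/V}$ be a probability distribution on $L$, and put
$f_V=\sqrt{p_V}$. Comparing sums with integrals shows that, as $V\to\infty$,
\begin{align}\label{Eq:Riemann}
H(p_V)=n\ln(eV)+o(1),\qquad \sum_\ell p_V(\ell)|\ell|^2=nV+o(V),\qquad
\|f_V(\cdot+d)-f_V\|_2\leq\frac{c\,|d|}{\sqrt V},
\end{align}
where $H$ is the Shannon entropy. The last bound is obtained first for $d$ in a basis of $L$, and extends to all $d\in L$
by the triangle inequality.

Let $\Lambda$ apply $D_{\sqrt\eta\,\ell}$ with probability $p_V(\ell)$. Put $\sigma=\Lambda(\theta_0)$ and
$q(\ell)=\bra{\sqrt\eta\,\ell}\sigma\ket{\sqrt\eta\,\ell}$. Then $q(\ell)=\sum_dp_V(\ell+d)e^{-\eta|d|^2}$, so
$\sum_\ell q(\ell)=\vartheta$. Two uses of Jensen's inequality give
\begin{align}
S_0=-\sum_\ell p_V(\ell)\bra{\sqrt\eta\,\ell}\ln\sigma\ket{\sqrt\eta\,\ell}
\geq-\sum_\ell p_V(\ell)\ln q(\ell)\geq H(p_V)-\ln\vartheta .
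\end{align}
Consequently
\begin{align}\label{Eq:S0}
S_0\geq n\ln(e\eta V)-\ln(1+\eta^n)-\delta/2-o(1).
\end{align}

\emph{Step 3: the signal.} Choose a basis $b_1,\dots,b_{2n}$ of $L$ and phases $\varphi_j$. For $\ell=\sum_jm_jb_j$, put
$T_\ell=\prod_j(e^{i\varphi_j}D_{b_j})^{m_j}$. Then $T_\ell T_{\ell'}=T_{\ell+\ell'}$, and $T_\ell$ equals $D_\ell$ up to
a phase. The real number $Z=\sum_d\bra0T_d\ket0$ has mean $1$ over the phases, so we can fix them with $Z\geq1$. Define
\begin{align}
\ket{\Psi_V}=\sum_\ell f_V(\ell)\,T_\ell\ket0 ,
\end{align}
and let $\psi_V$ be the corresponding normalized state. With $\hat N$ the total photon number,
\begin{align}
\langle\Psi_V|\Psi_V\rangle&=\sum_d\bra0T_d\ket0\sum_\ell f_V(\ell)f_V(\ell+d),\\
\bra{\Psi_V}\hat N\ket{\Psi_V}&=\sum_d\bra0T_d\ket0\sum_\ell f_V(\ell)f_V(\ell+d)\,\bar\ell\cdot(\ell+d).
\end{align}
For fixed $d$, the two inner sums are $1+o(1)$ and $nV+o(V)$, again by comparison with integrals. By the Cauchy--Schwarz
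inequality they are bounded by $1$ and $O(V)$, uniformly in $d$. Since $|\bra0T_d\ket0|=e^{-|d|^2/2}$ is summable,
dominated convergence shows that $\langle\Psi_V|\Psi_V\rangle\to Z$ and that $\psi_V$ has energy $nV+o(V)$. Our signal is
the smaller state $\psi=\psi_U$, with $U=\sqrt V$.

\emph{Step 4: the output.} Displacing by $\sqrt\eta\,\ell$ after the loss is the same as applying $T_\ell$ before it.
With $E_{\ell,d}=\cL_\eta(T_\ell\proj{0}T_{\ell+d}^\dagger)$, we therefore have
\begin{align}
\Phi(\proj{\Psi_U})&=\sum_{\ell,d}m(\ell,d)\,E_{\ell,d},& m(\ell,d)&=\sum_jp_V(\ell-j)f_U(j)f_U(j+d),\label{Eq:Out1}\\
\cL_\eta(\proj{\Psi_V})&=\sum_{\ell,d}m'(\ell,d)\,E_{\ell,d},& m'(\ell,d)&=f_V(\ell)f_V(\ell+d).\label{Eq:Out2}
\end{align}
Both sets of coefficients are close to $p_V(\ell)$. Eq.~(\ref{Eq:Riemann}) and the Cauchy--Schwarz inequality give
$\|p_V(\cdot-j)-p_V\|_1\leq2c|j|/\sqrt V$, and hence
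\begin{align}
\sum_\ell|m(\ell,d)-p_V(\ell)|&\leq\sum_jf_U(j)\,|f_U(j+d)-f_U(j)|+\sum_jp_U(j)\,\|p_V(\cdot-j)-p_V\|_1
=O\Big(\frac{1+|d|}{V^{1/4}}\Big),\\
\sum_\ell|m'(\ell,d)-p_V(\ell)|&\leq c\,|d|/\sqrt V .
\end{align}

Loss suppresses the coherence between distant coherent states: $\|E_{\ell,d}\|_1=e^{-(1-\eta)|d|^2/2}$. Summing over
$d$, the operators in Eqs.~(\ref{Eq:Out1}) and (\ref{Eq:Out2}) differ by $O(V^{-1/4})$ in trace norm. Their traces tend
to $Z\geq1$, so the same estimate holds for the states $\Phi(\psi)$ and $\cL_\eta(\psi_V)$. Both have energy $O(V)$, so by
(F4) their entropies differ by $O(V^{-1/4}\ln V)$. Finally, $\psi_V$ is pure, so its transmitted and lost parts have
equal entropy. By (F2),
\begin{align}
S(\Phi(\psi))=S(\cL_{1-\eta}(\psi_V))+o(1)\leq n\ln\big(e(1-\eta)V\big)+o(1).
\end{align}
Subtract this from Eq.~(\ref{Eq:S0}) and take $V$ large.
\end{proof}

\appendix

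\section{Implications for classical capacities}

We use the energy-constrained coding theorems \cite{BSST02,HolevoBook}. The quantity $nC(N)$ is the limit of $1/k$ times
the supremum of the Holevo quantity at the output of $\Phi^{\otimes k}$, over ensembles whose average state has at most
$N$ photons per mode. The quantity $nC_E(N)$ is the supremum of $I(R;B)=S(B)-S(B|R)$ over inputs to $\Phi$ that obey the
same constraint.

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
Let $S_{\max}(N)$ be the supremum of $S(\Phi(\rho))$ over inputs with at most $N$ photons per mode on average. Consider
an admissible ensemble for $\Phi^{\otimes k}$. By subadditivity and concavity, its average output has entropy at most
$kS_{\max}(N)$. Almost every member has finite energy. By Eq.~(\ref{Eq:Min}) for $\Lambda^{\otimes k}$, such a member has
output entropy at least $kS_0-kn\Delta(\eta)$. Using Eq.~(\ref{Eq:Cond}) for the assisted capacity, we obtain
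\begin{align}
nC(N)\leq S_{\max}(N)-S_0+n\Delta(\eta),\qquad nC_E(N)\leq S_{\max}(N)-S_0+n\Delta_E(\eta).
\end{align}

By Eq.~(\ref{Eq:Cov}) and concavity, $S(\Phi(\rho))\leq S(\Phi(\cN_1(\rho)))$. By Eq.~(\ref{Eq:Husimi}), $\cN_1(\rho)$
is a mixture of coherent states with at most $N+1$ photons per mode. Hence $S_{\max}(N)-S_0\leq n\Ccoh(N+1)$.

Alternatively, apply Eq.~(\ref{Eq:Max}) to $\cL_\eta(\rho)$ with $M=\eta N$. Since
$\Lambda(\theta_{\eta N})=\Phi(\theta_N)$, this gives $S_{\max}(N)-S_0\leq nR_G(N)+n\ln2$.
\end{proof}

\begin{lemma}\label{Lem:HighPower}
Let $\Lambda$ be a centred random displacement of finite variance, and let $\rho$ have finite energy. Then
\begin{align}
\liminf_{N\to\infty}\big[C(N)-\Ccoh(N)\big]\geq\frac1n\big[S_0-S(\Phi(\rho))\big].
\end{align}
\end{lemma}

\begin{proof}
Suppose that $\Lambda$ adds $\nu$ photons per mode and that $\rho$ has $N_\rho$ photons per mode. By (F2),
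$\Ccoh(N)\leq g(\eta N+\nu)-S_0/n$.

Modulate $\rho$ by white Gaussian displacements of variance $N-N_\rho$. Every member of this ensemble has output entropy
$S(\Phi(\rho))$. The average output is $\cN_M(\Phi(\rho))$, with $M=\eta(N-N_\rho)$. Every $n$-mode output of $\cN_M$ has
entropy at least $ng(M)$ \cite{GGCH14}, so $C(N)\geq g(M)-S(\Phi(\rho))/n$. The claim follows because
$g(\eta N+\nu)-g(M)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}]
Take a distribution of coherent states with $N+1$ photons per mode, and mix it with vacuum, giving the vacuum weight
$1/(N+1)$. Concavity shows that $\Ccoh(N)\geq\frac{N}{N+1}\Ccoh(N+1)$. Also $\Ccoh(N)\leq g(\eta N)$, by (F1) and (F2).
Therefore
\begin{align}
\Ccoh(N+1)-\Ccoh(N)\leq g(\eta N)/N\longrightarrow0 ,
\end{align}
and Theorem~\ref{Thm:Upper} gives $G\leq\Delta$ and $G_E\leq\Delta_E$.

When $\Lambda$ is the identity, $\Ccoh(N)=g(\eta N)$, while a thermal input has
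$I(R;B)/n=g(N)+g(\eta N)-g((1-\eta)N)$. The difference tends to $\ln\frac1{1-\eta}$, so $G_E=\Delta_E$.

Lemma~\ref{Lem:HighPower} and Eq.~(\ref{Eq:Squeezed}) give $G(\eta)\geq\frac12\ln\frac1{1-\eta}$.
Lemmas~\ref{Lem:Lattice} and \ref{Lem:HighPower} show that the supremum over $n$-mode noise is at least
\begin{align}
\ln\frac{\eta}{1-\eta}-\frac1n\ln(1+\eta^n).
\end{align}
The correction is less than $\ln2$ for $n=1$ and vanishes as $n\to\infty$. Since
$\Delta(\eta)=\ln\frac{\eta}{1-\eta}$ for $\eta\geq\eta_*$, and $\Delta(\eta)=\ln(1+\eta)$ otherwise, the theorem follows.
\end{proof}

\end{document}
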